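# A note on universal robustifying terms in reinforcement learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinforcement learning approximates an optimal policy by a neural network, and the approximation error can destroy asymptotic stability. A robustifying term, i.e., a fixed correction added to the actor's output, was proposed as a remedy and later shown to give no guarantee. This note asks whether any model-free term can give one. No time-invariant or time-periodic term can. However, we construct a single smooth function of time and the current state that drives the state to the origin in every control-affine environment with a regular optimal control problem, under every bounded actor error. It uses no model, Lyapunov function, control direction, error bound or memory. It achieves any prescribed subexponential rate, and it switches itself off in finite time whenever the actor becomes locally exponentially stabilizing. If an error bound is known, the amplitude of the term need not exceed it. The amplitude and the class of rates are optimal, and the nondegeneracy assumed of the stage cost cannot be dropped.

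## I. Introduction

### A. Brief overview of the setting

Consider an environment

$$\dot x=F(x,u):=f(x)+g(x)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m, \tag{1}$$

with a stage cost $\rho(x,u)=q(x)+u^\top Ru$, $R\succ0$, and the Hamiltonian $\mathcal H(x,u|V)=\nabla V^\top(x)F(x,u)+\rho(x,u)$. Suppose that the value function $V$ solves the Hamilton–Jacobi–Bellman (HJB) equation $\min_u\mathcal H(x,u|V)=0$. The optimal policy is then $\kappa^*=-\frac12R^{-1}g^\top\nabla V$, and completing the square gives $\mathcal H(x,\kappa^*(x)+v|V)=v^\top Rv$. Hence, with $\mu=\|R\|$,

$$\nabla V^\top(x)F(x,\kappa^*(x)+v)\le-q(x)+\mu\|v\|^2\qquad\forall x,v. \tag{2}$$

Only this consequence of optimality will be needed. Write $F^*(x):=F(x,\kappa^*(x))$. We call an environment with a reference policy $\kappa^*$ *regular* if $f,g,\kappa^*$ are locally Lipschitz, $F^*(0)=0$, and (2) holds for some $\mu>0$, some $V\in C^2$ and some continuous $q$ such that

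- **(R1)** $V$ and $q$ are positive definite and radially unbounded;
- **(R2)** $\liminf_{x\to0}q(x)/\|x\|^2>0$.

This covers the standard setting of a positive definite quadratic stage cost and a radially unbounded $C^2$ value function. It also covers every linear system with a stabilizing linear $\kappa^*$, by taking a quadratic Lyapunov function for $V$. The matrix $g$ may change sign, lose rank or vanish. Below, "smooth" means $C^\infty$.

### B. Brief overview of universal stabilization

Work on stabilizing an unknown system can be sorted into three groups.

The first group searches for a controller using memory. Nussbaum [3] treated an unknown control direction in this way. Mårtensson [4] showed that, for linear systems, it suffices to know the order of a stabilizing controller, and Ilchmann [5] extended this to a class of nonlinear systems.

The second group relies on structure. Funnel control is memoryless, but assumes a known relative degree and stable internal dynamics [6]. Deadzone-adapted control attenuates disturbances of unknown size to an assignable level in strict-feedback systems [7].

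The third group assumes that a control Lyapunov function is available. This includes extremum seeking under unknown control directions [8], [9], as well as stabilizing reinforcement learning in the form of [10].

We borrow three ideas. Enumerating a dense set of candidates comes from [4]. Assigning nested neighborhoods of the origin to different controllers was used by Ho-Mock-Qai and Dayawansa [11] to stabilize a given countable family of systems. Letting a periodic switching function find the control direction is due to Drakunov [12], and a cost function also appears inside a phase in [13]. To our knowledge, no earlier result provides one memoryless feedback for all regular environments, even under a known error bound.

### C. Robustified actor design

Let $\hat u(t)$ be the actor's output and $d(t):=\hat u(t)-\kappa^*(x(t))$ its error. We assume only that $d$ is measurable and bounded, so the network and the learning rule are arbitrary. A *robustifying term* is a continuous function $r(t,x)$ added to the action, which gives

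$$\dot x=F^*(x)+g(x)\big(d(t)+r(t,x)\big). \tag{3}$$

Solutions are understood in the sense of Carathéodory and need not be unique.

With $r=0$, inequality (2) yields only ultimate boundedness. To recover asymptotic stability, Vamvoudakis, Miranda and Hespanha [2] added $-K\|x\|^2/(A+\|x\|^2)$ to each input. Osinenko, Yaremenko and Osokin [1] showed that the effect of this term on $\dot V$ has no definite sign, which invalidates the guarantee. They raised two further objections: a bound on the actor error is not available in advance, and a permanent correction violates the principle of minimal interference with learning.

This leaves a natural question. *Is there a robustifying term that works for every environment and meets both objections?*

To express minimal interference, call the actor *successful* if $\hat u(t)=\hat\kappa(t,x(t))$ and there are $T,\epsilon,\alpha>0$ and $M\ge1$ such that all solutions of $\dot x=F(x,\hat\kappa(t,x))$ satisfy

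$$\|x(t)\|\le Me^{-\alpha(t-t')}\|x(t')\|\qquad\text{whenever } t\ge t'\ge T,\ \|x(t')\|\le\epsilon. \tag{4}$$

The dependence of $\hat\kappa$ on $t$ accounts for the changing weights. A term *switches off* along a solution if it is identically zero on it from some time on.

Theorem 1 in Section IV answers the question affirmatively. One smooth $r$ makes all solutions of (3) converge to the origin, for all regular environments and all bounded errors, and it switches off for every successful actor. Propositions 1, 3 and 4 show what cannot be improved.

### D. Issue with time-invariant terms

The defect found in [1] is not specific to the formula of [2]. As in [1], our counterexamples are built by converse optimality [14].

**Proposition 1.** Let $D>0$. Suppose that the term $r$ is periodic in $t$ (for instance, time-invariant), or that $\sup\|r\|<D$. Then there are a regular linear-quadratic environment and a smooth time-invariant actor with error at most $D$ for which some solution of (3) does not converge to the origin.

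*Proof.* Take unit vectors $x_0\in\mathbb R^n$, $w\in\mathbb R^m$, a small $\varepsilon>0$, and

$$\dot x=-\varepsilon^2x+\varepsilon x_0w^\top u,\qquad \rho=2\varepsilon^2\|x\|^2+\varepsilon^2(x_0^\top x)^2+\|u\|^2 .$$

The HJB equation holds with $V=\|x\|^2$ and $\kappa^*=-\varepsilon wx_0^\top x$. Let the actor be $\kappa^*+D\zeta(x)w$, where $\zeta$ is a smooth function with values in $[0,1]$ that equals $1$ near $x_0$ and $0$ near the origin. A solution starting at $x_0$ has the form $z(t)x_0$, and near $z=1$,

$$\dot z=-2\varepsilon^2z+\varepsilon\big(D+w^\top r(t,zx_0)\big).$$

If $z\to0$, there is a time $t'$ with $z(t')=1$ and $z<1$ afterwards.

If $\sup\|r\|<D$ and $\varepsilon$ is small, then $\dot z>0$ near $z=1$, a contradiction.

If $r$ has period $P$, choose $w$ with $w^\top\int_0^Pr(t,x_0)\,\mathrm dt\ge0$. For $x$ near $x_0$, the term is bounded and uniformly continuous. Therefore $z=1+O(\varepsilon)$ on $[t',t'+P]$, and

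$$z(t'+P)\ge1+\varepsilon PD-o(\varepsilon),$$

uniformly in $t'$. The right side exceeds $1$ for small $\varepsilon$, again a contradiction. ∎

## II. Discussion and implications

Without knowledge of $g$, one cannot give the term the right sign at every state. It suffices, however, to give it the right sign on closely spaced level sets that move toward the origin. The state then cannot cross many of them outward.

Fix a continuous $1$-periodic curve $N:\mathbb R\to\mathbb R^m$ and $\gamma\in(0,1]$ such that

$$\|N\|\le1,\qquad\min_\phi b^\top N(\phi)\le-\gamma\|b\|\quad\forall b\in\mathbb R^m. \tag{5}$$

For $m=1$, take $N(\phi)=\sin2\pi\phi$ and $\gamma=1$. For general $m$, any $\gamma<1$ is attained by a smooth closed curve in the unit ball passing through a fine finite net of the sphere. A continuous closed curve filling the ball attains $\gamma=1$.

**Lemma 1.** Let $W(x)$ and $\omega(t)>0$ be $C^1$, let $\|d\|\le D$, and let $K>0$ satisfy $\gamma K\ge D$. Consider a solution of (3) on $[t',t'']$ along which the term equals $KN(\phi(t))$, where $\phi(t):=\omega(t)W(x(t))$. Suppose that, along this solution,

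(a) $\nabla W^\top F^*+(\dot\omega/\omega)W\le-a$ for a constant $a>0$;

(b) $b(t):=g^\top(x(t))\nabla W(x(t))$ has Lipschitz constant $\Lambda>0$.

Then

$$\phi(t'')-\phi(t')\le1+\frac{4K\Lambda}{a}(t''-t'). \tag{6}$$

*Proof.* It suffices to show that $\phi$ increases by at most $1$ over any subinterval $[s,s']$ of length at most $\tau:=a/(4K\Lambda)$. Almost everywhere,

$$\dot\phi/\omega\le G(t):=-a+D\|b(t)\|+Kb^\top(t)N(\phi(t)),$$

and $G$ is continuous. By (5) and periodicity, there is $\phi^*\in(\phi(s),\phi(s)+1]$ with $b^\top(s)N(\phi^*)\le-\gamma\|b(s)\|$.

Suppose that $\phi$ reaches $\phi^*$ on $[s,s']$, first at time $t^*$. Since $D\le\gamma K\le K$,

$$G(t^*)\le-a+(D-\gamma K)\|b(s)\|+(D+K)\Lambda\tau\le-a/2 .$$

So $\phi$ is strictly decreasing just before $t^*$, which contradicts $\phi<\phi^*$ on $[s,t^*)$. Hence $\phi(s')<\phi^*\le\phi(s)+1$. ∎

Thus the phase $\omega W$ grows at a limited speed. If $\omega$ grows faster, $W$ must decrease.

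### A. An example

If a Lyapunov function of the optimal closed loop happens to be known, Lemma 1 already gives an explicit term.

**Proposition 2.** In a regular environment, let $W\in C^2$ be positive definite with $\nabla W^\top F^*<0$ for $x\ne0$. If $\|d\|\le D$, $K>0$ and $\gamma K\ge D$, then all solutions of (3) with $r=KN(t^2W(x))$ converge to the origin.

*Proof.* By (2) and (R1), the solution stays in a compact set, so $b$ is Lipschitz in $t$. Fix $\varepsilon>0$. On the part of this set where $W\ge\varepsilon$, condition (a) of Lemma 1 holds with $\omega=t^2$ and some $a>0$ from some time $T$ on.

If $t>T$ and $W(x(t))>\varepsilon$, apply (6) on the largest interval $[t',t]\subset[T,t]$ on which $W\ge\varepsilon$. Either $t'=T$ or $W(x(t'))=\varepsilon$, so

$$t^2W(x(t))\le\max\{T^2W(x(T)),\ \varepsilon t^2\}+1+4K\Lambda t/a .$$

Thus $\limsup W(x(t))\le\varepsilon$ for every $\varepsilon>0$. ∎

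The counterexample of [1] with unit input gain is $\dot x_1=x_2$, $\dot x_2=-x_1+u$, $\kappa^*=-x_2$. Here $W=x_1^2+x_1x_2+x_2^2$ satisfies $\nabla W^\top F^*=-W$. So $K\sin(2\pi t^2W(x))$ compensates every actor error of size at most $K$.

In general, neither $W$ nor $D$ is known, and a memoryless term cannot record which guesses have failed. Section IV overcomes this. First, we establish two limits that hold even with memory.

## III. Issues with exponential rates and flat stage costs

A *rule* assigns a correction $r(t)$ to each time $t$ and each history of $x$ and $\hat u$ on $[0,t]$. A *run* is a solution of the resulting closed loop along which $r$ is measurable and locally bounded. For a given environment and actor, the rule *achieves* a property if every run on an interval $[0,T]$, $T\ge0$, extends to a run on $[0,\infty)$ with that property.

The first limit is that minimal interference excludes a guarantee of exponential convergence.

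**Proposition 3.** For every $D>0$ there is a regular environment with the following property. If a rule achieves switching off for all successful actors with error at most $D$, then some actor with error at most $D$ has a run with $\limsup_{t\to\infty}t^{-1}\ln\|x(t)\|\ge0$.

*Proof.* Take $\dot x=(u_1-D)x$ and $\rho=2D\|x\|^2+\|x\|^4+\|u\|^2$. Then $V=\|x\|^2$ and $\kappa^*=-\|x\|^2e_1$, where $e_1$ is the first coordinate vector. A run with $x(0)\neq0$ never reaches the origin.

Put $T_0=0$ and suppose that the error and such a run are defined up to time $T_{j-1}$. Continue with $d=D(1-1/j)e_1$. This actor is successful, since on its own it gives

$$\dot x=-(D/j+\|x\|^2)x .$$

So the run has an extension along which the rule switches off, and then $t^{-1}\ln\|x(t)\|\to-D/j$. Choose $T_j\ge T_{j-1}+1$ with $\|x(T_j)\|\ge e^{-2DT_j/j}$, and keep the error and the run up to $T_j$. By causality, these pieces form a run on $[0,\infty)$, and it has the claimed property. ∎

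The second limit is that (R2) cannot be dropped. Without it, even a perfect actor can be harmed.

**Proposition 4.** Let $n=2$, $m=1$, $x=(z,y)$, and $D>0$. Suppose that a rule achieves $x\to0$ with the actor $\hat\kappa=-y$ in every smooth regular environment with $\sup|\hat\kappa-\kappa^*|\le D$. Then there is a smooth optimal control problem satisfying (R1), with $V=\|x\|^2$ and $\kappa^*=\hat\kappa$, in which some run has $\limsup\|x(t)\|\ge D/2$.

*Proof.* Let $a_0(z)=e^{-1/z^2}$, $a_0(0)=0$. Consider the environments

$$\dot z=-a(z,y)z,\qquad\dot y=u,$$

where $a$ is smooth, $0\le a\le2$, and $a=a_0$ for $|z|\ge1$. Let $\nu(z)$ be smooth, compactly supported and zero near $0$, with $|\nu|\le D$. Put $\eta=y-\nu(z)$ and $B=1+2\sup(\nu')^2$. The function $V=Bz^2+\eta^2$ solves the HJB equation with $R=1$, $\kappa^*=-\eta$ and

$$q=2Baz^2-2az\nu'\eta+\eta^2\ge2az^2+\eta^2/2 .$$

So (R1) holds if $a(z,\nu(z))>0$ for $z\ne0$, and (R2) holds if also $a(0,0)>0$. The actor error has size $|\nu|\le D$. Along runs from $(1,0)$, $z$ is positive and $-2z\le\dot z\le0$.

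Fix a smooth $\Gamma:\mathbb R^2\to[0,1]$, compactly supported in $(1/2,2)\times\mathbb R$, that equals $1$ exactly on $\{1\}\times[-D/2,D/2]$. Start with $T_0=0$ and $\zeta_0=1$. Suppose that we have a run on $[0,T_{j-1}]$ for a coefficient $a_{j-1}$ that is positive for $z\ne0$ and equals $a_0$ for $z\le\zeta_{j-1}/2$. Since $a_0$ is flat at $0$, we can choose $0<\zeta_j\le\zeta_{j-1}/4$ such that

$$2\zeta_j<e^{-2}z(T_{j-1}),\qquad\|w_j\|_{C^j}\le2^{-j},\quad\text{where } w_j:=a_0(z)\Gamma(z/\zeta_j,y).$$

Consider the trial coefficient $\tilde a=a_{j-1}-w_j+\tilde w(z)$. Here $\tilde w$ is smooth, takes values in $[0,1]$, is supported in $|z|<\zeta_j/2$, and is positive at $0$. Then $\tilde a$ vanishes exactly on the wall $\{\zeta_j\}\times[-D/2,D/2]$. Taking $\nu(\zeta_j)=D$ makes the trial environment regular.

The run so far lies in $z>2\zeta_j$, so it is also a run of the trial environment and extends to one converging to the origin. The extension first reaches $z=\zeta_j$ at some time $\sigma>T_{j-1}+1$. While $|y|\le D/2$ and $z\ge\zeta_j$, we have $\dot z\ge-C(z-\zeta_j)$ for a constant $C$. By Grönwall's inequality, there must be a time $T_j\in[T_{j-1}+1,\sigma)$ with $|y(T_j)|>D/2$.

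Now remove the wall, which the run has not yet reached. Put $a_j=a_{j-1}-w_j+\bar w_j(z)$, where $\bar w_j\ge0$ is smooth, positive at $\zeta_j$, supported in $(\zeta_j/2,\min\{2\zeta_j,z(T_j)\})$, and $\|\bar w_j\|_{C^j}\le2^{-j}$. Since $a_j=\tilde a$ for $z\ge z(T_j)$, the run on $[0,T_j]$ is a run for $a_j$. This completes the induction.

The modifications have disjoint supports and are summable in every $C^k$ norm. So $a_j$ converges to a smooth $a\le2$ that is positive for $z\ne0$. The pieces form a run for $a$ with $|y(T_j)|>D/2$ for all $j\ge1$. For this $a$, the choice $\nu=0$ gives $V=\|x\|^2$ and $\kappa^*=-y$. ∎

## IV. New result: a universal robustifying term

**Theorem 1.** Let $n,m\ge1$, and let $\lambda:[0,\infty)\to[0,\infty)$ be continuous with $\lambda(t)/t\to0$. There is a smooth term $r:[0,\infty)\times\mathbb R^n\to\mathbb R^m$, depending only on $n,m,\lambda$, with the following property. Consider any maximal solution of (3), starting at any $t_0\ge0$, and assume that

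(a) the environment is regular;

(b) $\|d\|\le D$ for some $D$.

Then the solution exists for all $t\ge t_0$ and satisfies

$$\|x(t)\|\le Ce^{-\lambda(t)},\qquad\|r(t,x(t))\|\le C. \tag{7}$$

For this fixed term, $C$ depends only on the environment and on upper bounds for $D$, $t_0$ and $\|x(t_0)\|$. If the actor is successful, the term switches off.

If a bound $D>0$ is given in advance, the same holds for errors of size at most $D$ with a smooth term satisfying $\|r\|\le K$, for any $K>D$. One can take $K=D$ with a continuous term, which is smooth if $m=1$.

The term consists of nested shells that are launched one after another and shrink to the origin. Each shell carries one guess of a Lyapunov function. The state may escape through wrong shells, but a correct shell launched late enough holds it forever. The position of the state thus takes over the role of memory.

We first show that countably many guesses suffice. Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$.

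**Lemma 2.** There is a sequence of smooth functions $W_k$ with

$$\|x\|^2/k\le W_k(x)\le k\|x\|^2 \tag{8}$$

and the following property. For every regular environment and every compact set $\Omega$, some $W$ occurs in the sequence infinitely often and satisfies, for some $a>0$,

$$W<1/4\ \text{ on }\Omega,\qquad\nabla W^\top F^*\le-2aW\ \text{ on }\{W\le2\}. \tag{9}$$

*Proof.* Consider the countably many functions

$$W=(1-\chi_j)P+\chi_j\|x\|^2,\qquad\chi_j:=\chi(\|x\|^2/j-1),$$

where $j\ge3$ is an integer and $P$ is a polynomial with rational coefficients. Retain those that satisfy (8) for some $k$, and list them so that each occurs infinitely often. Replace the $k$th entry by $\|x\|^2$ whenever it violates (8). Each function is replaced only finitely many times.

Now fix a regular environment. By (2), $\|\nabla V\|\,\|F^*\|\ge q$. Since $F^*(x)=O(\|x\|)$, condition (R2) shows that $\nabla^2V(0)$ is nonsingular, hence positive definite.

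Let $U$ be a positive multiple of $V$ with $U<1/8$ on $\Omega$. Choose $j\ge3$ such that $U>4$ for $\|x\|^2\ge j$. On the ball $\|x\|^2\le2j$, both $U$ and $-\nabla U^\top F^*$ are bounded below by positive multiples of $\|x\|^2$.

Polynomials are dense in $C^2$ on this ball, and $U(0)=0$, $\nabla U(0)=0$. So for every $\varepsilon>0$ there is a rational $P$, without constant and linear terms, such that on the ball

$$|P-U|\le\varepsilon\|x\|^2,\qquad\|\nabla P-\nabla U\|\le\varepsilon\|x\| .$$

For small $\varepsilon$, both $P$ and $-\nabla P^\top F^*$ are also bounded below there by positive multiples of $\|x\|^2$. Moreover, $P<1/4$ on $\Omega$, and $P\ge3$ for $j\le\|x\|^2\le2j$.

The corresponding $W$ is therefore in the list. The sets $\Omega$ and $\{W\le2\}$ lie in $\{\|x\|^2<j\}$, where $W=P=O(\|x\|^2)$. This gives (9). ∎

*Proof of Theorem 1.*

**Step 1: time scales.** The function

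$$t\mapsto\sup_{\tau\ge\max\{t,1\}}\big(2\lambda(\tau)+\sqrt\tau\big)/\tau$$

is positive and nonincreasing, and it tends to zero. Let $\dot p$ be a smooth majorant of it that also tends to zero, and let $p(0)=0$. Then

$$\dot p>0,\qquad\dot p\to0,\qquad p(t)\ge2\lambda(t)+\sqrt t\quad(t\ge1). \tag{10}$$

Choose times $s_j$ with $p(s_j)\ge j^2$ and $s_{j+1}>s_j+1$, and put $s_j':=s_j+e^{-p(s_j)}$. Let $h$ be smooth and nondecreasing with $h(0)=0$, increasing by $j$ on $[s_j,s_j']$ and constant elsewhere. Then $0\le h\le p$. Define

$$\omega:=e^{5p},\qquad\ell:=e^{h-2p},\qquad\text{so that}\quad e^{-2p}\le\ell\le e^{-p}. \tag{11}$$

The function $\ell$ sets the size of the shells. Its brief expansions will release a successful actor in Step 5.

**Step 2: the term.** We choose constants $c_k\ge2$ inductively. Given $c_k$, put $\ell_k:=c_k\ell$. Let $t_k$ be the last time at which $\ell_k=1$, and let $\bar t_k>t_k$ be a time from which $3k\ell_k\le1$. Since $t_k\to\infty$ as $c_k\to\infty$, we can arrange that $t_1\ge1$, that $\dot p\le1/4$ on $[t_1,\infty)$, and that

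$$c_{k+1}>6k(k+1)c_k,\qquad t_{k+1}\ge(k^3+1)\,\bar t_k. \tag{12}$$

In particular, $t_{k+1}\ge t_k+1$ and $t_k\ge k$.

Let $\beta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[1,2]$ and to $0$ outside $(1/2,3)$. Set

$$r(t,x):=\sum_{k\ge1}K_k\,\chi(t-t_k)\,\beta\!\left(\frac{W_k(x)}{\ell_k(t)}\right)N\big(\omega(t)W_k(x)\big). \tag{13}$$

If no error bound is given, take $K_k=k$ and a smooth $N$ with $\gamma=1/2$. Otherwise take $K_k=K$ and $\gamma=D/K$. In both cases $K_k$ is nondecreasing, $K_k=O(k)$, and $\gamma K_k\ge D$ for large $k$. The sum is locally finite in $t$, so $r$ is continuous, and it is smooth whenever $N$ is.

By (8), the $k$th summand vanishes unless $t>t_k$ and

$$\ell_k(t)/(2k)<\|x\|^2<3k\,\ell_k(t). \tag{14}$$

By (12), these annuli are disjoint and ordered outward in $k$. Consequently:

- $\|r\|\le K_k$ for $t\le t_{k+1}$;
- for $t\ge\bar t_k$, the first $k$ summands vanish outside the unit ball;
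- $r(t,x)=0$ whenever $\|x\|^2\le\ell(t)$.

**Step 3: a correct shell encloses the state.** By (2), along the solution,

$$\dot V\le-q(x)+\mu(D+\|r\|)^2 . \tag{15}$$

Since $r$ is bounded on bounded time intervals and $V$ is radially unbounded, the solution is global.

Choose $\bar V$ such that $V<\bar V$ on the compact set $\{\|x\|\le1\}\cup\{q\le\mu D^2+1\}$, and put $\Omega:=\{V\le\bar V\}$. Let $W$ and $a$ be given by Lemma 2. We consider indices $k\ge2$ with $W_k=W$. Every requirement below that $k$ be large depends only on the environment and on the bounds for $D$, $t_0$ and $\|x(t_0)\|$.

For large $k$, inequalities (15) and (12) give

$$V(x(\bar t_{k-1}))\le V(x(t_0))+\mu(D+K_{k-1})^2\,\bar t_{k-1}\le(k-1)^3\,\bar t_{k-1}\le t_k-\bar t_{k-1}.$$

On $[\bar t_{k-1},t_k]$ the term vanishes outside the unit ball, so $\dot V\le-1$ whenever $V\ge\bar V$. Hence $x(t_k)\in\Omega$.

On $[t_k,t_k+1]$ we have $\ell_k\ge e^{-1/2}>1/2$, because $\dot p\le1/4$ and $h$ is nondecreasing. So the $k$th summand vanishes on the open set $\{W<1/4\}\supset\Omega$. Later summands are not yet active, and earlier ones act only in the unit ball. By (15), the state cannot leave $\Omega$ during this interval. Therefore

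$$W(x(t_k+1))<\ell_k(t_k+1).$$

**Step 4: the state never escapes.** We claim that, for large $k$,

$$W(x(t))<2\ell_k(t)\qquad\forall t\ge t_k+1. \tag{16}$$

Otherwise there is an interval $[t',t'']$ with $t'>t_k+1$ on which $W/\ell_k\in[1,2]$, with value $1$ at $t'$ and $2$ at $t''$. On this interval the term equals $K_kN(\phi)$, where $\phi=\omega W$.

Since $\ell_k\le1$ after $t_k$, the state lies in the compact set $\{W\le2\}$, which does not depend on $k$. Thus $\|\dot x\|=O(k)$, and condition (b) of Lemma 1 holds with $\Lambda=O(k)$.

For large $k$ we also have $\dot\omega/\omega=5\dot p\le a$ on $[t_k,\infty)$. By (9) and (11), condition (a) of Lemma 1 then holds on $[t',t'']$ in the form

$$\nabla W^\top F^*+(\dot\omega/\omega)W\le-aW\le-a\,e^{-2p(t'')}.$$

The lemma yields

$$\phi(t'')-\phi(t')\le1+C_1k^2\,t''e^{2p(t'')},$$

where $C_1$ is independent of $k$ and of the solution. On the other hand, $\omega\ell_k=c_ke^{h+3p}$ is increasing, so

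$$\phi(t'')-\phi(t')=2\omega(t'')\ell_k(t'')-\omega(t')\ell_k(t')\ge e^{3p(t'')}.$$

Combining the two bounds with (10) and $k\le t''$ gives

$$e^{\sqrt{t''}}\le1+C_1(t'')^3 .$$

Since $t''\ge k$, this is false for large $k$. This proves (16).

Fix such a $k$. By (8), (10), (11) and (16),

$$\|x(t)\|^2\le2kc_k\,\ell(t)\le2kc_k\,e^{-2\lambda(t)}\qquad(t\ge t_k+1). \tag{17}$$

By (14) and the ordering of the annuli, no summand with index above $k$ ever acts on the solution. So $\|r(t,x(t))\|\le K_k$ throughout. On $[t_0,t_k+1]$ the state is bounded by means of (15). This proves (7).

**Step 5: the term switches off.** Let the actor satisfy (4). By (7), $\dot x$ is bounded. Also $s_j'-s_j=e^{-p(s_j)}\le\sqrt{\ell(s_j)}$. Hence (17) gives a constant $C_2$ such that

$$\|x(s_j')\|\le C_2\sqrt{\ell(s_j)}\qquad\text{for all large }j .$$

Take $j$ so large that, in addition,

$$s_j\ge T,\qquad\|x(s_j')\|\le\epsilon,\qquad\dot p\le\alpha\ \text{ on }[s_j,\infty),\qquad e^{j/2-\alpha}>MC_2 .$$

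For $t\ge s_j'$ we have $h(t)\ge h(s_j)+j$ and $p(t)-p(s_j)\le\alpha(t-s_j'+1)$. Therefore

$$\sqrt{\ell(t)}\ge e^{j/2-\alpha}\,e^{-\alpha(t-s_j')}\sqrt{\ell(s_j)}>Me^{-\alpha(t-s_j')}\|x(s_j')\| . \tag{18}$$

In particular, $\|x\|^2<\ell$ at time $s_j'$. As long as this inequality persists, the term vanishes and (4) applies. By (18), there can be no first time at which $\|x\|^2=\ell$. Thus $r(t,x(t))=0$ for all $t\ge s_j'$. ∎

Some remarks are in order. Suppose that the actor is a policy whose error is bounded and is $O(\|x\|)$ near the origin, uniformly in $t$. Then the origin is an equilibrium, and it is globally asymptotically stable for each initial time. Indeed, (7) controls large times uniformly in $\|x(t_0)\|\le1$. On bounded time intervals the term vanishes near the origin, so Grönwall's inequality applies.

If the actor error is bounded only on compact sets of states, uniformly in $t$, the theorem still shows that every bounded solution converges to the origin.

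Optimality enters through (15). It limits the damage done by a wrong shell to a multiple of the energy injected. This is why the single schedule (12) leaves enough recovery time in every environment, without a known error bound.

Finally, like the result of [4], Theorem 1 is an existence result. The term (13) needs exact state measurements, its transients can be extremely long, and no uniformity in the initial time is claimed. The theorem concerns the state and does not address convergence of the network weights.

## V. Conclusion

A model-free robustifying term can restore convergence under every bounded actor error, in every regular environment at once, and can withdraw once the actor has learned to stabilize. Such a term must depend on time aperiodically, and its amplitude must reach the size of the error. Withdrawal rules out an exponential guarantee, but leaves every subexponential rate available. For stage costs that may be flat at the origin, no universal correction exists, even with memory. Whether a memoryless term can also handle all stage costs that vanish to finite order remains open.

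## References

[1] P. Osinenko, G. Yaremenko, and I. Osokin, "A note on stabilizing reinforcement learning," arXiv:2111.12316, 2021.

[2] K. G. Vamvoudakis, M. F. Miranda, and J. P. Hespanha, "Asymptotically stable adaptive-optimal control algorithm with saturating actuators and relaxed persistence of excitation," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 27, 2016.

[3] R. D. Nussbaum, "Some remarks on a conjecture in parameter adaptive control," *Syst. Control Lett.*, vol. 3, 1983.

[4] B. Mårtensson, "The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization," *Syst. Control Lett.*, vol. 6, 1985.

[5] A. Ilchmann, "Universal adaptive stabilization of nonlinear systems," *Dynamics and Control*, vol. 7, 1997.

[6] T. Berger, A. Ilchmann, and E. P. Ryan, "Funnel control – a survey," arXiv:2310.03449, 2023.

[7] I. Karafyllis, A. Aslanidis, and M. Krstić, "Partial-state deadzone-adapted disturbance suppression control for strict-feedback systems," arXiv:2610.05797, 2026.

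[8] A. Scheinker and M. Krstić, "Minimum-seeking for CLFs: Universal semiglobally stabilizing feedback under unknown control directions," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[9] M. Abdelgalil and J. I. Poveda, "Hybrid minimum-seeking in synergistic Lyapunov functions: Robust global stabilization under unknown control directions," arXiv:2408.04882, 2024.

[10] P. Osinenko, L. Beckenbach, T. Göhrt, and S. Streif, "A reinforcement learning method with closed-loop stability guarantee," arXiv:2006.14034, 2020.

[11] B. Ho-Mock-Qai and W. P. Dayawansa, "Simultaneous stabilization of linear and nonlinear systems by means of nonlinear state feedback," *SIAM J. Control Optim.*, vol. 37, 1999.

[12] S. V. Drakunov, "Sliding mode control of the systems with uncertain direction of control vector," in *Proc. IEEE Conf. Decision and Control*, 1993.

[13] A. Scheinker and M. Krstić, "Extremum seeking with bounded update rates," *Syst. Control Lett.*, vol. 63, 2014.

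[14] J. Doyle, J. A. Primbs, B. Shapiro, and V. Nevistić, "Nonlinear games: Examples and counterexamples," in *Proc. IEEE Conf. Decision and Control*, 1996.
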